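\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OC}{\textsf{OC}}
\newcommand{\PA}{\textsf{PathAverage}}
\newcommand{\OCK}{\textsc{OC-Known}}
\newcommand{\OCC}{\textsc{OC-Countdown}}
\newcommand{\OCN}{\textsc{OC-Notice}}
\newcommand{\OCU}{\textsc{OC-Unknown}}
\newcommand{\OCP}{\textsc{OC-Prediction}}

\title{Online Conversion with Power-Law Price Impact:\\ Exact Long-Horizon Competitive Ratios\\ under Known and Forecast Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

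\begin{document}
\maketitle

\begin{abstract}
This paper studies online conversion when trading moves the price. A player sells or buys a fixed amount of a divisible resource at adversarial prices in $[1,\theta]$. Trading $x$ units at price $p$ earns or costs $p\,x^\rho$, with $\rho<1$ for a seller and $\rho>1$ for a buyer. We show that, as the known horizon grows, the optimal competitive ratio converges to a ratio of two power means of the log-uniform distribution on $[1,\theta]$. For quadratic costs the limit is $(\theta-1)^2/(\theta\ln^2\theta)$, in contrast to $\Theta(\sqrt\theta)$ for linear costs. One algorithm with no tuning parameter meets our bound at every known horizon. It does so for all known, mildly regular payoff curves that are at least as curved as $x^\rho$, and under box or polymatroid constraints.

For power-law impact without rate limits, we also determine the value of horizon information. If the remaining time is always known within a factor $\tau$, the optimal ratio over all horizons is given exactly by the same formula with $\theta\tau^{|1-\rho|}$ in place of $\theta$. For a seller who knows only an upper bound $N$ on the horizon, it is asymptotic to $(1-\rho)(\ln N)^\rho$, even with a last-step notice. For this seller we also find the limiting consistency--robustness frontier of a long predicted horizon.
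\end{abstract}

\section{Introduction}

In the online conversion (\OC) problem, a player trades $k$ units of a resource against a sequence of prices that is revealed one step at a time \cite{EFKT,LPS}. Wang, Nourmohammadi Sigaroudi, Sun, Ardakanian and Tan \cite{WNSAT} asked how the achievable guarantees depend on what the player knows about the horizon. They considered known, notified, unknown and predicted horizons, with a box constraint that limits each trade. For long horizons and price fluctuation $\theta$, the answers are close to one another. A known horizon and a last-minute notice both give the ratio $1+W((\theta-1)/e)$, where $W$ is the Lambert function. With no information at all, the ratio is $1+\ln\theta$.

These answers rely on revenue being linear up to the rate limit. In many applications, fast trading is penalized gradually: a large order depresses the price, and energy losses grow with power. The player must then spread the resource over time, and the right pace depends on the horizon from the first step on. The standard guarantees for nonlinear \OC{} \cite{Lin,Sun,Lech} assume marginal payoffs in a bounded positive range, so they do not cover even revenue $p\sqrt x$ or cost $px^2$. This leads to the following question.

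\begin{center}
What is the best competitive ratio for \OC{} with price impact,\\ and how much must the player know about the horizon to achieve it?
\end{center}

Our answer rests on one quantity. Let $Z$ be \emph{log-uniform} on $[1,\theta]$, meaning that $\ln Z$ is uniform on $[0,\ln\theta]$. Its power means are
\[
\|Z\|_q=(\E Z^q)^{1/q}=\Big(\frac{\theta^q-1}{q\ln\theta}\Big)^{1/q},\qquad \|Z\|_{\infty}=\theta,\qquad \|Z\|_{-\infty}=1 .
\]
For an impact exponent $\rho$, put $q=1/(1-\rho)$. At $\rho=1$, take $q=\infty$ for a seller and $q=-\infty$ for a buyer. Define
\begin{equation}\label{eq:C}
C_\rho(\theta)=\frac{\|Z\|_q}{\|Z\|_1}\quad\text{(selling)},\qquad\qquad
C_\rho(\theta)=\frac{\|Z\|_1}{\|Z\|_q}\quad\text{(buying)}.
\end{equation}
By the \emph{power-law market} we mean payoff $p\,x^\rho$ with $\rho\ne1$ and no rate limit. Our contributions are as follows.

\begin{itemize}
\item We give one algorithm for selling and buying that is $C_\rho(\theta)$-competitive at every known horizon. It allows polymatroid constraints and any known curves that satisfy a curvature condition with exponent $\rho$ (Assumption~\ref{as:curve}). In the power-law market we prove a lower bound that matches up to $O(1/T)$ at horizon $T$ (Theorem~\ref{thm:known}).

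\item We introduce a countdown model, in which the remaining time is always known within a factor $\tau$. In the power-law market its optimal ratio is exactly $C_\rho(\theta\tau^{|1-\rho|})$ (Theorem~\ref{thm:count}). Price uncertainty and horizon uncertainty thus merge into a single number.

\item For a seller in the power-law market, we settle the notified, unknown and predicted horizon models asymptotically (Theorem~\ref{thm:pred}). A last-step notice is now worth nothing to first order.

\item The method also applies to additive quadratic impact. For sufficiently large orders without rate limits, it determines the minimax regret at known horizon $T$ within a factor $1-T^{-2}$ (Theorem~\ref{thm:add}).
\end{itemize}

The upper bound comes from an exact identity for the offline optimum along a path from the lowest price sequence to the highest. The lower bound uses only the two extreme prices and switches between them at random. It differs from the usual rising sequence followed by a crash.

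\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lcccc}
\toprule
Market & \OCK{} ($T\to\infty$) & \OCC & \OCN & \OCU\\
\midrule
Linear selling \cite{EFKT,Sun,WNSAT} & $1+W(\frac{\theta-1}{e})$ & -- & $1+W(\frac{\theta-1}{e})$ & $1+\ln\theta$\\
Linear buying \cite{LPS} & $\Theta(\sqrt\theta)$ & -- & $\Theta(\sqrt\theta)$ & --\\
\midrule
Power-law selling (this paper) & $C_\rho(\theta)$ & $C_\rho(\theta\tau^{1-\rho})$ & $\sim(1-\rho)(\ln N)^\rho$ & $\sim(1-\rho)(\ln N)^\rho$\\
Power-law buying (this paper) & $C_\rho(\theta)$ & $C_\rho(\theta\tau^{\rho-1})$ & -- & --\\
\bottomrule
\end{tabular}
\caption{Optimal competitive ratios without rate limits. Here $N\to\infty$ is a known upper bound on the horizon, and a dash marks a case not treated here.}
\label{tab:lit}
\end{table}

\subsection{Related Work}

\paragraph{Online conversion.}
El-Yaniv et al.\ \cite{EFKT} solved linear one-way trading and also studied randomized reservation prices on a geometric grid. Lorenz et al.\ \cite{LPS} treated $k$-search in both directions, and Damaschke et al.\ \cite{DHT} treated time-varying price bounds. Four of our five horizon models are taken from \cite{WNSAT}.

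The closest nonlinear results are those of Lin et al.\ \cite{Lin}, Sun et al.\ \cite{Sun} and Lechowicz et al.\ \cite{Lech}. They let the whole payoff function arrive online, but restrict its slope, at zero or everywhere, to a bounded positive range. We assume that the shape is known and need no such restriction. Deriving trades from increments of a hindsight optimum is the idea behind CR-Pursuit \cite{Lin}. Buchbinder et al.\ \cite{BLMNO} study the related problem of logarithmic rewards with adversarial channel gains. The classical work on optimal execution \cite{BL,AC} treats price impact under stochastic prices. Table~\ref{tab:lit} compares our ratios with the linear ones.

\paragraph{Horizon uncertainty and predictions.}
Balseiro et al.\ \cite{BKK} study i.i.d.\ requests with a horizon in a known window, with or without a prediction. They use the reward $x^\rho$ to show that no constant ratio survives as the window widens. The divergence in Theorem~\ref{thm:pred} is therefore their phenomenon. That theorem adds adversarial prices, the notice model and the limiting frontier, which depends on $C_\rho(\theta)$. The resource split that attains the frontier is the one proposed in \cite{WNSAT}. Continually updated forecasts, similar in spirit to our countdown, have been used in scheduling \cite{BCLS}.

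\paragraph{Techniques.}
Attributing the increase of a function to coordinates along a monotone path is standard in cost sharing \cite{FM}, and Lemma~\ref{lem:path} is a continuous analogue of Shapley's argument for convex games \cite{Sha}. Lemma~\ref{lem:log} is a known type of invariance for separable optimization over polymatroids \cite{Fuj}. Certifying a policy by a martingale multiplier is classical in stochastic programming \cite{RW}.

\section{Problem Statement}

We first add price impact to \OC{} and then describe the horizon models.

\subsection{Online Conversion with Price Impact}

At each step $t\in[T]$, the player sees a price $p_t$ and irrevocably trades $x_t\ge0$. The payoff of the step is $p_tg_t(x_t)$, where the curve $g_t$ is known in advance. Impact is temporary: a trade does not affect later steps. A seller maximizes the total payoff and a buyer minimizes it. The schedule must lie in
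\[
\X=\big\{x\in\mathbb R_{\ge0}^T:\ x(I)\le r(I)\ \ \forall I\subseteq[T],\quad x([T])=k\big\}.
\]
Here $x(I)=\sum_{t\in I}x_t$, and $r$ is a known monotone submodular function with $r(\emptyset)=0$ and $r([T])=k>0$. The box constraint $x_t\le b$ of \cite{WNSAT}, with $bT\ge k$, is the case $r(I)=\min\{k,b|I|\}$. Time-varying limits and caps on a laminar family, such as hourly and daily caps, are also covered.

\begin{assumption}
All prices lie in $[1,\theta]$ for a known $\theta>1$.
\end{assumption}

Known price bands $[\ell_t,\theta\ell_t]$ reduce to this case, since $\ell_t$ can be absorbed into $g_t$.

\begin{assumption}\label{as:curve}
Each $g_t$ is continuous and strictly increasing on $[0,k]$, with $g_t(0)=0$. For a seller, $g_t^{1/\rho}$ is concave for a common $\rho\in(0,1]$. For a buyer, $g_t^{1/\rho}$ is convex for a common $\rho\ge1$. In addition, $\ln g_t'$ is integrable on $(0,k)$.
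\end{assumption}

In particular, $g_t$ is concave for a seller and convex for a buyer. At $\rho=1$ no further curvature is required. The power-law market has $g_t(x)=x^\rho$ with $\rho\neq1$, and its only constraint is the total $k$.

Let $\OPT(p)$ be the offline optimum. The competitive ratio is the worst case of $\OPT/\ALG$ for a seller and of $\ALG/\OPT$ for a buyer. Our algorithms are deterministic. Our lower bounds hold for randomized algorithms that are feasible on every run and are evaluated in expectation on a fixed instance.

\subsection{Horizon Uncertainty Models}

\begin{itemize}
\item \textbf{\OCK}: $T$ is given at the start.
\item \textbf{\OCC}: A factor $\tau\ge1$ is known. At the start ($t=0$), and with each price $p_t$, the player receives a real number $h_t$ such that
\[
h_t\le T-t\le\tau h_t .
\]
The forecasts are otherwise adversarial, and the ratio is the worst case over all $T$.
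\item \textbf{\OCU}: The seller knows only that $T\le N$. Unsold resource is lost.
\item \textbf{\OCN}: As in \OCU, except that the seller is told, before trading at step $T$, that this step is the last. This is the notice of \cite{WNSAT} when there is no rate limit.
\item \textbf{\OCP}: As in \OCU, with an untrusted prediction $P\le N$ of the horizon. \emph{Consistency} is the ratio over instances with $T=P$, and \emph{robustness} is the ratio over all instances.
\end{itemize}
We study the last four models in the power-law market only.

\section{A Unified Algorithm for Selling and Buying in \OCK}

The algorithm consults a one-parameter family of price sequences, which we define first.

\subsection{Scenario Plans}

\begin{definition}[\textbf{Scenario Plans}]\label{def:plan}
Given $p_1,\dots,p_t$ and $z\in[1,\theta]$, let
\[
w^t(z)=\begin{cases}
(p_1,\dots,p_{t-1},\,z,\,1,\dots,1)& z\le p_t,\\
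(p_1,\dots,p_{t-1},\,z,\,\theta,\dots,\theta)& z>p_t.
\end{cases}
\]
The plan $y_t(z)$ is the $t$-th coordinate of an offline optimal schedule for the prices $w^t(z)$. Ties are broken arbitrarily.
\end{definition}

Two features of this definition are worth noting.
\begin{itemize}
\item Each scenario is optimized over the whole horizon, including the past. The plans ignore the trades actually made, so it is not obvious that following them is feasible.
\item The current price only decides which future is attached to each $z$. The higher $p_t$ is, the more scenarios have a low-priced future. A seller then trades more and a buyer trades less.
\end{itemize}

\begin{algorithm}[h]
\caption{\PA}\label{alg:pa}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} horizon $T$, curves $g_t$, feasible set $\X$, fluctuation $\theta$.
\FOR{$t=1,\dots,T$}
\STATE Observe $p_t$ and trade $\displaystyle x_t=\E[y_t(Z)]=\frac1{\ln\theta}\int_1^\theta y_t(z)\,\frac{dz}{z}$.
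\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{How \PA{} Works}\label{sec:how}

The scenarios of all steps fit together into one increasing path. Start at $(1,\dots,1)$. For $t=1,\dots,T$, raise coordinate $t$ from $1$ to $p_t$, arriving at the true sequence $p$. Then, for $t=T,\dots,1$, raise coordinate $t$ from $p_t$ to $\theta$, arriving at $(\theta,\dots,\theta)$. The two moves in coordinate $t$ trace out $w^t(z)$.

Because the second pass runs backward, neither move depends on a price after step $t$. The average along them can therefore be computed online. The algorithm has no balance parameter and no forced phase, and it does not use $\rho$.

\subsection{Competitive Ratios for \OCK}

\begin{theorem}\label{thm:known}
The following hold in \OCK, for both selling and buying.
\begin{enumerate}
\item[(i)] For every $T$, every $\X$ and all curves satisfying Assumption~\ref{as:curve}, Algorithm~\ref{alg:pa} is feasible and $C_\rho(\theta)$-competitive.
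\item[(ii)] In the power-law market with fixed $\rho$ and $\theta$, every algorithm has competitive ratio at least $C_\rho(\theta)-O(1/T)$.
\item[(iii)] At $\rho=1$, the bound in (i) is $\frac{\theta\ln\theta}{\theta-1}$ for selling and $\frac{\theta-1}{\ln\theta}$ for buying. No smaller ratio can be guaranteed for all horizons and all such curves.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\begin{remark}
Square-root revenue and quadratic cost give
\[
C_{1/2}(\theta)=\sqrt{\frac{(\theta+1)\ln\theta}{2(\theta-1)}},\qquad
C_2(\theta)=\frac{(\theta-1)^2}{\theta\ln^2\theta}.
\]
For fixed $\rho\ne1$ and $\theta\to\infty$, we have $C_\rho(\theta)\sim(1-\rho)^{1-\rho}(\ln\theta)^\rho$ for a seller and $C_\rho(\theta)\sim(\rho-1)^{\rho-1}\theta/(\ln\theta)^\rho$ for a buyer.
\end{remark}

\textbf{Theoretical implications of Theorem~\ref{thm:known}}: First, convex costs make buying much harder when $\theta$ is large and the horizon is long. The linear problem has ratio $\Theta(\sqrt\theta)$. For every fixed $\rho>1$, the limiting ratio is within a polylogarithmic factor of $\theta$, which a player can achieve by ignoring prices altogether.

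Second, the linear model is not the limit of weak impact. If $T\to\infty$ first and $\rho\to1$ second, the optimal ratios tend to the constants in part (iii). For a seller this constant exceeds $\ln\theta$, whereas $1+W((\theta-1)/e)=\ln\theta-\ln\ln\theta+o(1)$.

The same rule handles additive impact, as in the temporary-impact term of \cite{AC}. There we measure the \emph{regret} $\OPT-\ALG$.

\begin{theorem}\label{thm:add}
In \OCK, let a seller's payoff be $p_tx_t-c_t(x_t)$, with prices in a known interval of length $\Delta>0$. Suppose that each $c_t$ is known and that $c_t(x)-\beta x^2$ is convex on $\mathbb R$, where $\beta>0$. Run Algorithm~\ref{alg:pa} with $Z$ uniform on the price interval and with its endpoints in place of $1$ and $\theta$. Then, for every $\X$, it is feasible and its regret is at most $T\Delta^2/(48\beta)$.

If $c_t(x)=\beta x^2$, the only constraint is the total, and $k\ge T\Delta/(2\beta)$, then every algorithm has worst-case regret at least $(1-T^{-2})\,T\Delta^2/(48\beta)$.
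\end{theorem}

The proof is in Appendix~\ref{app:add}.

\section{Proof of Theorem~\ref{thm:known}}\label{sec:proof}

We prove feasibility, then the upper bound, and then the lower bound.

\subsection{Step 1: Feasibility through a Logarithmic Potential}

We use two standard facts about $\X$.
\begin{itemize}
\item[(F1)] Let each $f_t$ be continuous and concave on $[0,k]$. A point $x\in\X$ maximizes $\sum_tf_t(x_t)$ if and only if $f_i'(x_i+)\le f_j'(x_j-)$ for all $i\ne j$ such that $x+\delta(e_i-e_j)\in\X$ for some $\delta>0$. One-sided derivatives at the endpoints may be infinite. See \cite{Gro} and \cite[Section~8]{Fuj}.
\item[(F2)] The support function $\hat r(\pi)=\max_{x\in\X}\pi\cdot x$ is submodular on $\mathbb R^T$. That is, $\hat r(\pi\vee\pi')+\hat r(\pi\wedge\pi')\le\hat r(\pi)+\hat r(\pi')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum \cite[Chapter~7]{Mur}.
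\end{itemize}

Let $G_t(x)=\int_0^x\ln g_t'(s)\,ds$. Put $\varepsilon=1$ for a seller and $\varepsilon=-1$ for a buyer, so that $\varepsilon g_t$ and $\varepsilon G_t$ are continuous and concave.

\begin{lemma}[\textbf{Logarithmic Form}]\label{lem:log}
A schedule is optimal for prices $w$ if and only if it maximizes $\sum_t\varepsilon\,(x_t\ln w_t+G_t(x_t))$ over $\X$.
\end{lemma}
\begin{proof}
For the original problem, (F1) compares $w_ig_i'(x_i+)$ with $w_jg_j'(x_j-)$. For the new problem it compares the logarithms of these numbers, in the same direction and for the same pairs.
\end{proof}

\begin{lemma}[\textbf{Monotone Paths}]\label{lem:path}
Let each $F_t$ be continuous and concave on $[0,k]$, and let
\[
\Lambda(u)=\max_{x\in\X}\sum_t\big(u_tx_t+F_t(x_t)\big).
\]
Take a path from $u^0$ to $u^0+L\mathbf 1$, with $L>0$, made of finitely many moves that each raise one coordinate. Choose a maximizer $y$ at each point, and let $\xi_t=\int y_t\,du_t$ over the moves in coordinate $t$. Then $\xi/L\in\X$.
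\end{lemma}
\begin{proof}
The function $\Lambda$ is convex and every maximizer is a subgradient. Along a move in coordinate $t$, the value $y_t$ is therefore monotone, and its integral is the increase of $\Lambda$. Hence $\xi\ge0$ and
\[
\xi([T])=\Lambda(u^0+L\mathbf 1)-\Lambda(u^0)=Lk .
\]

Next we show that $\Lambda$ is submodular. Put $H_t(s)=\max_{0\le x\le k}(sx+F_t(x))$. Since $\hat r$ and the $H_t$ are finite and convex, Fenchel duality gives
\[
\Lambda(u)=\inf_\pi\Psi(u,\pi),\qquad \Psi(u,\pi)=\hat r(\pi)+\sum_tH_t(u_t-\pi_t).
\]
A convex function of $u_t-\pi_t$ is submodular in $(u_t,\pi_t)$. Together with (F2), this makes $\Psi$ jointly submodular, so
\[
\Lambda(u\vee u')+\Lambda(u\wedge u')\le\Psi(u\vee u',\pi\vee\pi')+\Psi(u\wedge u',\pi\wedge\pi')\le\Psi(u,\pi)+\Psi(u',\pi').
\]
Taking infima over $\pi$ and $\pi'$ proves the claim.

Fix $I\subseteq[T]$. For $u$ on the path, let $u_I$ agree with $u$ on $I$ and with $u^0$ elsewhere. If a move from $u$ to $u'$ raises a coordinate in $I$, then $u\vee u'_I=u'$ and $u\wedge u'_I=u_I$. Thus
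\[
\Lambda(u')-\Lambda(u)\le\Lambda(u'_I)-\Lambda(u_I).
\]
The other moves leave $u_I$ unchanged, so the right-hand sides telescope:
\[
\xi(I)\le\Lambda(u^0+L\mathbf 1_I)-\Lambda(u^0)\le L\,r(I).\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:path} with $F_t=\varepsilon G_t$, $L=\ln\theta$ and $u=\varepsilon\ln w$. Here $w$ follows the path of Section~\ref{sec:how}, forward for a seller and backward for a buyer. By Lemma~\ref{lem:log}, the schedules in Definition~\ref{def:plan} are maximizers. Hence $\xi_t=\int_1^\theta y_t(z)\,dz/z=Lx_t$, and Algorithm~\ref{alg:pa} is well defined and feasible.

\subsection{Step 2: An Identity for the Offline Optimum}

Let $Y_t=y_t(Z)$, and define
\[
Z_t=\begin{cases}\theta Z/p_t& Z\le p_t,\\ Z/p_t& Z>p_t.\end{cases}
\]
Then $\ln Z_t$ is a cyclic shift of $\ln Z$ modulo $\ln\theta$, so $Z_t$ is also log-uniform on $[1,\theta]$.

\begin{proposition}[\textbf{Path Identity}]\label{prop:id}
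For every price sequence,
\begin{equation}\label{eq:id}
\E[Z]\cdot\OPT(p)=\sum_{t=1}^Tp_t\,\E\big[Z_t\,g_t(Y_t)\big].
\end{equation}
\end{proposition}
\begin{proof}
The function $\OPT(w)$ is a maximum or a minimum of linear functions of $w$. Along a move in coordinate $t$, its derivative is $g_t(y_t(z))$ almost everywhere. Also $\OPT(\theta\mathbf 1)=\theta\,\OPT(\mathbf 1)$. The two passes of the path therefore give
\begin{align*}
\OPT(p)-\OPT(\mathbf 1)&=\sum_t\int_1^{p_t}g_t(y_t(z))\,dz,\\
\theta\,\OPT(\mathbf 1)-\OPT(p)&=\sum_t\int_{p_t}^\theta g_t(y_t(z))\,dz .
\end{align*}
Add $\theta$ times the first equation to the second and divide by $\ln\theta$. The left side becomes $\frac{\theta-1}{\ln\theta}\OPT(p)=\E[Z]\,\OPT(p)$. Since $Z$ has density $1/(z\ln\theta)$, the right side becomes that of Eq.~\eqref{eq:id}.
\end{proof}

For a seller, $1/q+\rho=1$ and $g_t^{1/\rho}$ is concave. The inequalities of H\"older and Jensen give
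\[
\E[Z_tg_t(Y_t)]\le\|Z\|_q\,\big(\E[g_t(Y_t)^{1/\rho}]\big)^\rho\le\|Z\|_q\,g_t(x_t).
\]
By Eq.~\eqref{eq:id}, $\|Z\|_1\OPT\le\|Z\|_q\ALG$. For a buyer, $q<0$ and $g_t^{1/\rho}$ is convex. The reverse H\"older inequality and Jensen's inequality reverse both steps, so $\|Z\|_1\OPT\ge\|Z\|_q\ALG$. This proves part (i).

\subsection{Step 3: A Two-Price Lower Bound}\label{sec:lower}

From now on, $\preceq$ means $\le$ for a seller and $\ge$ for a buyer. In the power-law market we may take $k=1$ by homogeneity. Call $a_t=p_t^{\,q}$ the \emph{depth} of step $t$, so that its payoff is $a_t^{1-\rho}x_t^\rho$. After dividing a buyer's prices by $\theta$, depths range over $[1,A]$ in both problems, where $A=\theta^{|q|}$. For any nonempty set $I$ of steps, Jensen's inequality gives
\begin{equation}\label{eq:merge}
\sum_{t\in I}a_t^{1-\rho}x_t^\rho\ \preceq\ a(I)^{1-\rho}\,x(I)^\rho,
\end{equation}
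with equality when $x$ is proportional to $a$. Hence $\OPT=M^{1-\rho}$, where $M=\sum_ta_t$.

For $B>1$, define
\begin{equation}\label{eq:kappa}
\kappa(B)=\frac{B^{1-\rho}-1}{(1-\rho)(B-1)}\Big(\frac{B-1}{\ln B}\Big)^{\rho}.
\end{equation}
If $V$ is log-uniform on $[1,B]$, direct integration gives $\kappa(B)=\|V^{1-\rho}\|_1/\|V^{1-\rho}\|_q$. Up to scaling, $V^{1-\rho}$ is log-uniform on $[1,B^{|1-\rho|}]$. Therefore
\begin{equation}\label{eq:kC}
C_\rho\big(B^{|1-\rho|}\big)=1/\kappa(B)\quad\text{(selling)},\qquad
C_\rho\big(B^{|1-\rho|}\big)=\kappa(B)\quad\text{(buying)}.
\end{equation}

\begin{proposition}[\textbf{Two-Price Instances}]\label{prop:low}
Fix $\rho\ne1$ and $B>1$. For each $n$ there is a distribution on depth sequences in $\{1,B\}^n$ under which every online algorithm satisfies $\E[\ALG]\preceq\kappa_n\E[\OPT]$, where $\kappa_n=\kappa(B)+O(1/n)$.
\end{proposition}
\begin{proof}
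We construct a policy with the same ratio on all these sequences. We then choose a distribution for which this policy is optimal.

\emph{The policy.} Let $M_j=n+(B-1)j$. The optimum of a sequence with $j$ steps of depth $B$ is $O_j=M_j^{1-\rho}$. For $j\in[n]$, set
\[
d_j=\frac{O_j-O_{j-1}}{B^{1-\rho}-1},\qquad \kappa_n=\Big(\sum_{i=1}^nd_i^{1/\rho}\Big)^{-\rho},\qquad v_j=(\kappa_nd_j)^{1/\rho}.
\]
Then $\sum_jv_j=1$. Since $O_n=B^{1-\rho}O_0$, we also have $\sum_jd_j=O_0$. By the mean value theorem,
\[
d_j=\frac{(1-\rho)(B-1)}{B^{1-\rho}-1}\,s_j^{-\rho}\qquad\text{for some }s_j\in(M_{j-1},M_j)\subseteq(n,Bn).
\]
Thus $v_j$ is proportional to $1/s_j$, and
\begin{equation}\label{eq:order}
v_1>v_2>\dots>v_n>v_1/B .
\end{equation}
By monotonicity, $\sum_j1/s_j$ differs from $\frac1{B-1}\int_n^{Bn}ds/s=\frac{\ln B}{B-1}$ by at most $1/n$. Hence $\kappa_n=\kappa(B)+O(1/n)$.

The policy uses each amount $v_j$ once. At depth $B$ it trades the largest unused amount, and at depth $1$ it trades the smallest. If $j$ steps have depth $B$, then in any order its payoff is
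\[
\kappa_n\Big(B^{1-\rho}\sum_{i\le j}d_i+\sum_{i>j}d_i\Big)=\kappa_n\big((O_j-O_0)+O_0\big)=\kappa_nO_j .
\]

\emph{The distribution.} Let $x_t^\circ$ be the policy's trade, let $\nu_t=x_t^\circ/a_t$, and let $\lambda_t=\rho\,\nu_t^{\rho-1}$ be its marginal payoff. Before a step $t\ge2$, suppose that $v_i,\dots,v_j$ are unused. The two possible values of $\nu_t$ are $v_i/B$ and $v_j$. The previous value $\nu_{t-1}$ is $v_{i-1}/B$ or $v_{j+1}$, according to the previous depth. In either case, Eq.~\eqref{eq:order} gives
\[
v_i/B<\nu_{t-1}<v_j .
\]
So $\lambda_{t-1}$ lies between the two possible values of $\lambda_t$. Set $a_1=1$, and choose the conditional probabilities of each later depth so that
\[
\E[\lambda_t\mid a_1,\dots,a_{t-1}]=\lambda_{t-1}.
\]

\emph{Optimality of the policy.} Take any online algorithm, fix its random bits, and let $x_t$ be its trades. The tangent line at $x_t^\circ$ gives
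\[
a_t^{1-\rho}x_t^\rho\ \preceq\ a_t^{1-\rho}(x_t^\circ)^\rho+\lambda_t(x_t-x_t^\circ).
\]
The difference $x_t-x_t^\circ$ is determined by $a_1,\dots,a_t$, and $\lambda$ is a martingale. Both schedules sum to $1$, so
\[
\E\sum_t\lambda_t(x_t-x_t^\circ)=\E\Big[\lambda_n\sum_t(x_t-x_t^\circ)\Big]=0 .
\]
Summing the tangent inequalities and taking expectations proves the proposition.
\end{proof}

Proposition~\ref{prop:low} with $B=A$ and $n=T$, together with Eq.~\eqref{eq:kC}, proves part (ii). For part (iii), note that every power-law market satisfies Assumption~\ref{as:curve} with exponent $1$. As its own exponent tends to $1$, we have $q\to\pm\infty$, and the limits in part (ii) tend to the stated constants. This completes the proof of Theorem~\ref{thm:known}.

\section{\OCC{} and \OCP: Algorithms with Horizon Forecasts}

We now weaken the player's knowledge of $T$ in the power-law market, keeping the notation of Section~\ref{sec:lower}.

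\subsection{Definitions and Core Ideas}

The offline optimum depends only on the total depth $M$. Let $m_t=a_1+\dots+a_t$. In \OCC, the remaining depth satisfies
\begin{equation}\label{eq:rem}
h_t\le M-m_t\le Bh_t,\qquad\text{where }B=A\tau .
\end{equation}
It makes no difference to this bound whether the uncertainty comes from prices or from time.

\textbf{Core idea of Algorithm~\ref{alg:count}.} The algorithm maintains a shrinking interval $[\underline M_t,\overline M_t]$ around $M$. It keeps its untraded resource proportional to $\ln(\overline M_t/\underline M_t)$. The forecasts may jump, so it replaces them with a slowly moving estimate $u_t$.

\begin{algorithm}[h]
\caption{Algorithm for \OCC}\label{alg:count}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $B=A\tau$, $u_0=h_0$, $\underline M_0=u_0$, $\overline M_0=Bu_0$.
\WHILE{depth $a_t$ and forecast $h_t$ are revealed}
\STATE Let $u_t$ be the point of $J_t=[u_{t-1}-a_t,\ u_{t-1}-a_t/B]$ closest to $h_t$.
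\STATE Set $\underline M_t=m_t+u_t$ and $\overline M_t=m_t+Bu_t$.
\STATE Trade $\displaystyle x_t=\frac{k}{\ln B}\Big(\ln\frac{\underline M_t}{\underline M_{t-1}}+\ln\frac{\overline M_{t-1}}{\overline M_t}\Big)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratio for \OCC}

\begin{theorem}\label{thm:count}
In the power-law market, for selling and for buying, the optimal competitive ratio of \OCC{} is exactly $C_\rho\big(\theta\,\tau^{|1-\rho|}\big)$. Algorithm~\ref{alg:count} attains it.
\end{theorem}
\begin{proof}
\emph{Feasibility.} We claim that $u_t\in K_t:=[(M-m_t)/B,\ M-m_t]$. By Eq.~\eqref{eq:rem}, $h_t\in K_t$, which settles $t=0$. If $u_{t-1}\in K_{t-1}$, then the left endpoint of $J_t$ is at most $M-m_t$, and its right endpoint is at least $(M-m_t)/B$. So $J_t$ meets $K_t$. The point $u_t$ lies between $h_t$ and any point of $J_t\cap K_t$, which proves the claim. In particular, $u_T=0$ and $\underline M_T=\overline M_T=M$.

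Since $u_t\in J_t$, the sequence $\underline M_t$ is nondecreasing and $\overline M_t$ is nonincreasing. Define
\[
Q_t=[\overline M_t,\overline M_{t-1}]\ \cup\ [B\underline M_{t-1},B\underline M_t].
\]
The terms in $u$ cancel in its length, leaving $|Q_t|=(B-1)a_t$. Because $\overline M_0=B\underline M_0$, the sets $Q_t$ partition $[M,BM]$ up to endpoints. With $k=1$, the trade is $x_t=\frac1{\ln B}\int_{Q_t}ds/s$. Hence $x_t\ge0$ and $\sum_tx_t=1$.

\emph{Upper bound.} By Jensen's inequality on $Q_t$,
\[
a_t^{1-\rho}x_t^\rho
=a_t\Big(\frac{B-1}{\ln B}\Big)^\rho\Big(\frac1{|Q_t|}\int_{Q_t}\frac{ds}s\Big)^\rho
\ \succeq\ \frac1{B-1}\Big(\frac{B-1}{\ln B}\Big)^\rho\int_{Q_t}s^{-\rho}\,ds .
\]
Summing over $t$ gives $\ALG\succeq\kappa(B)M^{1-\rho}=\kappa(B)\OPT$. Since $B^{|1-\rho|}=\theta\tau^{|1-\rho|}$, Eq.~\eqref{eq:kC} gives the stated ratio.

\emph{Lower bound.} Fix positive integers $n$ and $\ell$, and build instances from $n$ blocks. A block is either $\ell$ steps of depth $1$ or $\lfloor\tau\ell\rfloor$ steps of depth $A$. Set $h_0=n\ell$. For $t\ge1$, let $h_t$ be the number of steps left in the current block, plus $\ell$ times the number of later blocks. These forecasts are valid and do not depend on the types of later blocks.

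An algorithm's total trades in the blocks thus define an online algorithm for $n$ steps with depths in $\{\ell,A\lfloor\tau\ell\rfloor\}$. By Eq.~\eqref{eq:merge}, the new algorithm does at least as well, and the optimum is unchanged. Dividing all depths by $\ell$ does not affect ratios. Apply Proposition~\ref{prop:low} with depth ratio $A\lfloor\tau\ell\rfloor/\ell$, let $n\to\infty$, and then let $\ell\to\infty$. The bound follows from the continuity of $\kappa$.
\end{proof}

For example, take square-root revenue and $\theta=200$, the fluctuation in the case study of \cite{WNSAT}. The optimal ratio is about $1.64$ with an exact countdown. It is about $1.74$ when the remaining time is known only within a factor of four.

\subsection{Robustness-Consistency Analysis}

A countdown becomes more precise, in absolute terms, as the end approaches. The remaining three models lack this property, and their worst-case ratios grow with $N$.

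\begin{theorem}\label{thm:pred}
Consider a seller in the power-law market. Fix $\rho\in(0,1)$ and $\theta>1$, let $N\to\infty$, and put $\Gamma_N=(1-\rho)(\ln N)^\rho$.
\begin{enumerate}
\item[(i)] The optimal ratios of \OCU{} and \OCN{} are both $(1+o(1))\Gamma_N$.
\item[(ii)] In \OCP, suppose that $P=P_N\to\infty$, and fix $\eta,\gamma>0$. Consistency $\eta+o(1)$ and robustness $(\gamma+o(1))\Gamma_N$ can be guaranteed together if and only if
\[
\Big(\frac{C_\rho(\theta)}{\eta}\Big)^{1/\rho}+\Big(\frac1\gamma\Big)^{1/\rho}\le1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pred}. It shows that dividing the resource between a known-horizon rule and an unknown-horizon rule, as in \cite{WNSAT}, is asymptotically Pareto-optimal in this market when Algorithm~\ref{alg:pa} is the known-horizon rule.

\section{Conclusion and Future Work}

We determined the long-horizon competitive ratio of online selling and buying under power-law price impact. The algorithm that attains it also handles general curves and polymatroid constraints when the horizon is known. In the power-law market, a multiplicative error in the remaining time acts exactly like a wider price range, while a last-step notice does not keep a seller's ratio bounded.

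Several questions remain open. We do not determine the exact ratio at each finite horizon, and a particular curve or rate limit may allow a ratio below $C_\rho(\theta)$. It would also be useful to extend Theorem~\ref{thm:count} to box constraints, and to treat impact that persists across steps.

\appendix

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

The total trade is fixed, so we may shift prices to $[0,\Delta]$ without changing the regret. We may also assume $c_t(0)=0$.

\paragraph{Proof of the upper bound.}
Let $U$ be uniform on $[0,\Delta]$, and let $Y_t=y_t(U)$ be the scenario plans of the additive problem. For $\delta>0$, consider the multiplicative selling problem with
\[
\theta=e^{\delta\Delta},\qquad\text{prices }e^{\delta p_t},\qquad g_t(x)=\int_0^xe^{-\delta c_t'(s)}\,ds .
\]
It satisfies Assumption~\ref{as:curve} with $\rho=1$, and $G_t=-\delta c_t$. By Lemma~\ref{lem:log}, the two problems have the same optimal schedules at corresponding prices. We may therefore use the same $Y_t$ for every $\delta$, with $Z=e^{\delta U}$. In particular, the schedule $x_t=\E Y_t$ is feasible.

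Let $x^*$ be offline optimal, and let $U_t=(U-p_t)\bmod\Delta$, which is uniform on $[0,\Delta]$. Proposition~\ref{prop:id} reads
\[
\E[e^{\delta U}]\sum_te^{\delta p_t}g_t(x_t^*)=\sum_te^{\delta p_t}\,\E\big[e^{\delta U_t}g_t(Y_t)\big].
\]
Since $c_t'$ is bounded on $[0,k]$, we have $g_t(x)=x-\delta c_t(x)+O(\delta^2)$ uniformly. Comparing the coefficients of $\delta$ gives
\[
\frac{k\Delta}2+\OPT=\sum_t\E\big[(p_t+U_t)Y_t-c_t(Y_t)\big].
\]
Now use $\sum_t\E Y_t=k$ and $\E c_t(Y_t)\ge c_t(x_t)+\beta\operatorname{Var}(Y_t)$. With Cauchy--Schwarz and $\operatorname{Var}(U_t)=\Delta^2/12$, we obtain
\[
\OPT-\ALG\le\sum_t\big(\operatorname{Cov}(U_t,Y_t)-\beta\operatorname{Var}(Y_t)\big)\le\sum_t\frac{\operatorname{Var}(U_t)}{4\beta}=\frac{T\Delta^2}{48\beta}.
\]

\paragraph{Proof of the lower bound.}
Use prices in $\{0,\Delta\}$, and let $\bar p$ be their mean. The optimal schedule is $k/T+(p_t-\bar p)/(2\beta)$, which is nonnegative by the assumption on $k$. With $j$ high prices, its value is
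\[
O_j=\frac{\Delta jk}T-\frac{\beta k^2}T+\frac{\Delta^2j(T-j)}{4\beta T}.
\]
Set
\[
v_j=\frac{O_j-O_{j-1}}\Delta=\frac kT+\frac{\Delta(T+1-2j)}{4\beta T}.
\]
These amounts are positive and decreasing, and they sum to $k$. Consider the policy that sells the largest unused amount at a high price and the smallest at a low price. It earns $O_j-O_0-\beta\sum_iv_i^2$. Its regret on every sequence is therefore
\[
\beta\sum_i\Big(v_i-\frac kT\Big)^2=\frac{\Delta^2(T^2-1)}{48\beta T}.
\]

Its marginal payoff is $\lambda_t=p_t-2\beta x_t^\circ$. This increases over successive high prices and decreases over successive low prices. Since $v_1-v_T<\Delta/(2\beta)$, every possible high-price value exceeds every possible low-price value. So $\lambda_{t-1}$ lies between the two possible values of $\lambda_t$. Fix $p_1=0$ and choose the later prices at random so that $\lambda$ is a martingale. The tangent argument of Proposition~\ref{prop:low} then shows that no online algorithm earns more than this policy in expectation. \qed

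\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

Take $k=1$ throughout.

\paragraph{Proof of the upper bounds.}
Let $\delta=1/\ln N$ and $D=\ln(1+AN/\delta)=(1+o(1))\ln N$. Sell
\begin{equation}\label{eq:unk}
x_t=\frac1D\ln\frac{\delta+m_t}{\delta+m_{t-1}} .
\end{equation}
The total is at most $1$, because $m_T\le AN$. By Jensen's inequality, step $t$ earns at least $D^{-\rho}\int_{\delta+m_{t-1}}^{\delta+m_t}s^{-\rho}ds$. Since $M\ge1$,
\[
\ALG\ge\frac{(\delta+M)^{1-\rho}-\delta^{1-\rho}}{(1-\rho)D^\rho}\ge\frac{1-\delta^{1-\rho}}{(1-\rho)D^\rho}\,\OPT .
\]
This proves the upper bound in part (i) without using a notice.

For part (ii), suppose the stated inequality holds, so that $\mu=\gamma^{-1/\rho}<1$. Give $\mu$ units to rule \eqref{eq:unk} and $1-\mu$ units to Algorithm~\ref{alg:pa} with horizon $P$. The combined revenue is at least that of either part alone. By homogeneity, the robustness is at most $(1+o(1))\Gamma_N/\mu^\rho=(\gamma+o(1))\Gamma_N$. The consistency is at most $C_\rho(\theta)/(1-\mu)^\rho\le\eta$.

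\paragraph{The resource required by robustness.}
Replacing trades by their expectations preserves feasibility and cannot reduce expected revenue. So consider a deterministic algorithm with ratio at most $\Gamma$ on all horizons up to $N$, possibly with a notice.

Run it on a sequence of length $N$, and let $R_n$ be its revenue through step $n$. If the sequence ended at $n$, only the last trade could change, and that trade earns at most $\theta$. Hence
\[
R_n+\theta\ge n^{1-\rho}/\Gamma\qquad\text{for all }n\le N .
\]
Put $s=(1-\rho)/\Gamma$ and $f_t=st^{-\rho}$, so that $\sum_{t\le n}f_t\le n^{1-\rho}/\Gamma$. Suppose the price is $1$ on all steps in $(i,j]$. Since $R_i\le\theta i^{1-\rho}$,
\[
\sum_{i<t\le n}(x_t^\rho-f_t)\ge-R_i-\theta\ge-2\theta(i+1)^{1-\rho}\qquad\text{for }i<n\le j .
\]
Convexity of $u\mapsto u^{1/\rho}$ gives
\[
x_t\ge\frac{s^{1/\rho}}t+\omega_t(x_t^\rho-f_t),\qquad\text{where }\omega_t=\frac1\rho\,s^{(1-\rho)/\rho}\,t^{-(1-\rho)} .
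\]
The weights $\omega_t$ are positive and decreasing. Summation by parts therefore yields
\[
\sum_{i<t\le j}x_t\ge s^{1/\rho}\ln\frac{j+1}{i+1}-\frac{2\theta}\rho\,s^{(1-\rho)/\rho}.
\]
When $\Gamma=(\gamma+o(1))\Gamma_N$, this becomes
\begin{equation}\label{eq:spend}
\sum_{i<t\le j}x_t\ge\gamma^{-1/\rho}\,\frac{\ln((j+1)/(i+1))}{\ln N}-o(1),
\end{equation}
uniformly in $i$, $j$ and the other prices. Taking $i=0$ and $j=N$ forces $\gamma\ge1$, along any subsequence of $N$. This completes part (i).

\paragraph{Proof of the lower bound in part (ii).}
Let $i=\lfloor P/\ln P\rfloor$. Use price $1$ on $[1,i]$ and on $(P,N]$. On $(i,P]$, use the distribution of Proposition~\ref{prop:low} with $B=A$ and $n=P-i$.

Apply Eq.~\eqref{eq:spend} to the two outer intervals, noting that $\ln((P+1)/(i+1))=o(\ln N)$. On every such sequence, the algorithm sells at least $\gamma^{-1/\rho}-o(1)$ in them. It thus sells at most $k'=1-\gamma^{-1/\rho}+o(1)$ during $(i,P]$, where $k'$ does not depend on the sequence.

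There is no notice in \OCP, so the trades through step $P$ are the same when $T=P$. The first $i$ steps earn at most $i^{1-\rho}=o(P^{1-\rho})$, while $\OPT\ge P^{1-\rho}$. Raising the last trade so that exactly $k'$ is sold during $(i,P]$ can only increase revenue. The optimum over $(i,P]$ is at most $\OPT$. By Proposition~\ref{prop:low} and homogeneity,
\[
\E[\ALG]\le\big((k')^\rho\kappa_n+o(1)\big)\,\E[\OPT].
\]
Since $\kappa_n\to1/C_\rho(\theta)$, consistency $\eta+o(1)$ requires $1/\eta\le(1-\gamma^{-1/\rho})^\rho/C_\rho(\theta)$. This is the stated inequality. \qed

\end{document}
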